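\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{times}
\usepackage[letterpaper, margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{procedure}{Procedure}
\def\qed{\rule{2mm}{2mm}}
\def\Pt{\mathrm{Pr}_{\theta}}

\begin{document}

\title{On Stepdown Control of Directional Errors under Independence:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and Romano (2015) showed that the stepdown procedure with critical values
$\alpha/(n-j+1+\alpha)$ controls the familywise error rate when the signs of
$n$ parameters are inferred from independent test statistics. In this note, a
short and self-contained proof of their theorem is given. Holm's counting
argument is applied to the true null $p$-values lying below the fixed cutoff
$2/(2+\alpha)$, after which only a product of marginal probabilities has to be
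bounded. The proof covers every $n$ and every level $\alpha$, and it needs the
distributional assumption of the theorem at this one cutoff only.
\end{abstract}

\section{Introduction}

This note concerns simultaneous inference on the signs of $n$ real parameters
$\theta_1,\ldots,\theta_n$. On the basis of a test statistic $T_i$, the
parameter $\theta_i$ may be declared positive, declared non-positive, or left
undecided. The probability that any declaration is wrong should not exceed a
given level $\alpha$. For stepwise procedures, the usual proofs of error
control do not give this guarantee. They rely on the number of true null
hypotheses being small whenever many correct rejections are made, whereas each
of the $n$ parameters always offers one way of being wrong.

Shaffer (1980) established directional error control for the procedure of Holm
(1979) applied to independent two-sided $p$-values, under conditions on the
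marginal distributions. Extensions and other proofs were given by Finner (1999)
and by Sarkar, Sen and Finner (2004). On the scale of one-sided $p$-values, the
critical values of that procedure are $\alpha/\{2(n-j+1)\}$. Bauer, Hackl,
Hommel and Sonnemann (1986) noted that the single-step critical value
$\alpha/n$ suffices if each parameter is only to be classified as positive or
non-positive. For this formulation, Guo and Romano (2015, Theorem 2) proved
that one may step down with the critical values $\alpha/(n-j+1+\alpha)$, which
are nearly twice those of Shaffer. This is the procedure they recommend, and
its validity is the theorem proved again here.

The only earlier proof known to us is the original one. It runs an auxiliary
stepdown procedure on the false null hypotheses, and splits the error event
according to the rejection set of that procedure. Each piece is then factorized
by means of further, leave-one-out stepdown procedures, and is bounded by
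conditioning at a cutoff that changes from piece to piece. The proof below has
no auxiliary procedure, no leave-one-out step and no moving cutoff. The
stepdown procedure is removed from the problem by a count, before any
probability is computed.

The tools are familiar. The count at the first false rejection is that of Holm
(1979), and the product bound is the one usually named after \v{S}id\'ak
(1967). Conditioning on which $p$-values fall below a fixed cutoff was used by
Guo and Romano (2015, Theorem 1) for their two-stage procedure. It was
developed as a general method by Zhao, Small and Su (2019) and by Ellis,
Pecanka and Goeman (2020). Heller and Solari (2024) applied it to directional
inference with the cutoff $1/2$; this gives a short route to Shaffer's critical
values, but not to the larger ones of Guo and Romano. What appears to be new is
that one fixed cutoff, determined by the next-to-last critical value, serves
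for all steps of the Guo--Romano procedure at once, with no loss in the level.

Section 2 sets out the notation and assumptions. Section 3 derives the theorem
from two facts, each of which is proved in one paragraph of the Appendix.

\section{Preliminaries}

The setting is that of Guo and Romano (2015).

\subsection{Notation}

Fix $n\ge 1$, $0<\alpha<1$ and a parameter vector
$\theta=(\theta_1,\ldots,\theta_n)$. Let $F_{i,0}$ be the distribution function
of $T_i$ when $\theta_i=0$, assumed continuous. Put
\[
c_m=\frac{\alpha}{m+\alpha}\quad (m=1,2,\ldots),
\qquad
\lambda=1-c_2=\frac{2}{2+\alpha}.
\]
The sequence $c_m$ is decreasing, and $c_m<1/2<\lambda$ for every $m$.

\subsection{Formulation}

The family $\mathcal{F}_1$ to be tested consists of the $2n$ hypotheses
\[
H_{i1}:\theta_i\le 0
\quad\text{and}\quad
H_{i2}:\theta_i>0,
\qquad i=1,\ldots,n,
\]
with one-sided $p$-values $1-F_{i,0}(T_i)$ and $F_{i,0}(T_i)$, respectively.
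Each pair has one true and one false member. Write $P_i$ for the $p$-value of
the true member of pair $i$, so that the false member has $p$-value $1-P_i$. A
wrong declaration about $\theta_i$ is a rejection of the true member. With $V$
denoting the number of such rejections, the familywise error rate is
$\mathrm{FWER}_{\mathcal{F}_1}(\theta)=\Pt\{V\ge 1\}$.

\subsection{Assumptions}

Guo and Romano work under the following three conditions.

\medskip
\textbf{A.1 } For each $i$ and $0\le p\le 1$, $\Pt\{P_i\le p\}\le p$, with
equality if $\theta_i=0$.

\medskip
\textbf{A.2 } For each $i$ and $0\le p\le p'\le 1$, whenever the conditional
probabilities are defined,
\[
\Pt\{P_i\le p\mid P_i\le p'\}
\le \mathrm{Pr}_{\theta_i=0}\{P_i\le p\mid P_i\le p'\}.
\]

\textbf{A.3 } $T_1,\ldots,T_n$ are independent, and hence so are
$P_1,\ldots,P_n$.

\medskip
By A.1, the upper bound in A.2 equals $p/p'$, so
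$p'\,\Pt\{P_i\le p\}\le p\,\Pt\{P_i\le p'\}$. Letting $p'\uparrow\lambda$ gives
the only consequence of A.1 and A.2 that will be used.

\medskip
\textbf{A.$2'$ } For each $i$ and $0\le p<\lambda$,
\[
\Pt\{P_i\le p\}\le \frac{p}{\lambda}\,\Pt\{P_i<\lambda\}.
\]

\section{Controlling the FWER under independence}

The following is Procedure 3 of Guo and Romano (2015).

\begin{procedure}
(Holm-type stepdown procedure) \rm
\begin{enumerate}
\item Sort the $2n$ $p$-values in increasing order, breaking ties in any way.
\item At step $j=1,\ldots,n$, compare the $j$th smallest $p$-value with
\[
\alpha_j=c_{n-j+1}=\frac{\alpha}{n-j+1+\alpha}.
\]
If it is at most $\alpha_j$, reject its hypothesis and continue; otherwise
stop.
\end{enumerate}
\end{procedure}

Let
\[
A=\{i: P_i<\lambda\},
\qquad
E=\{P_i\le c_{|A|}\text{ for some } i\in A\},
\]
where $E$ does not occur if $A$ is empty. A pair in $A$ cannot yield a correct
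rejection before step $n$. For this reason, $A$ can take the place of the set
of true null hypotheses in Holm's argument, which gives
\begin{equation}\label{eq:count}
\{V\ge 1\}\subseteq E.
\end{equation}
The event $E$ no longer involves the procedure. Under A.$2'$ and A.3,
\begin{equation}\label{eq:product}
\Pt\{E\mid A=S\}\le\alpha
\quad\text{whenever } \Pt\{A=S\}>0.
\end{equation}
Both facts are proved in the Appendix. Averaging (\ref{eq:product}) over $S$
and using (\ref{eq:count}) gives $\Pt\{V\ge1\}\le\alpha$, which is the theorem.

\begin{theorem}\label{thm:main}
Under assumptions A.$2'$ and A.3, Procedure 1 satisfies
$\mathrm{FWER}_{\mathcal{F}_1}(\theta)\le\alpha$. In particular, under
assumptions A.1--A.3, it strongly controls the
$\mathrm{FWER}_{\mathcal{F}_1}$ at level $\alpha$.
\end{theorem}

\begin{remark}\rm
The second statement is Theorem 2 of Guo and Romano (2015). The first is
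slightly more general, since A.$2'$ restricts only the conditional distribution
of $P_i$ given $P_i<\lambda$. For instance, a $P_i$ that is uniform on
$(0,\lambda)$ satisfies A.$2'$ but not A.1. Atoms and ties among the $p$-values
need no separate treatment.
\end{remark}

\begin{remark}\rm
The choice of cutoff matters. With a cutoff $t\in[1/2,\lambda]$ in place of
$\lambda$, the same argument bounds the conditional error probability by
$1-(1-c_m/t)^m$, where $m=|A|$. This tends to $1-e^{-\alpha/t}$ as
$m\to\infty$. For $\alpha=0.05$, the limit is about $0.0952$ when $t=1/2$, and
is still about $0.0511$ for the natural choice $t=1-\alpha_n$. However, no
error can follow a rejection at step $n$, so the last critical value may be
ignored in choosing the cutoff. This permits $t=\lambda$, for which the limit
is about $0.04996$. The product bound is also needed, because the Bonferroni
bound $mc_m/\lambda$ tends to $\alpha+\alpha^2/2$.
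\end{remark}

\section{Concluding remarks}

The proof shows that the Guo--Romano procedure can err only if a single-step
\v{S}id\'ak test, applied to the rescaled true null $p$-values $P_i/\lambda$
with $i\in A$, rejects at level $\alpha$. Theorem 3 of Guo and Romano (2015),
on block dependence, follows from Theorem \ref{thm:main} as in their paper, by
adding the levels over the blocks. Their other results, including those on
positive dependence and on the false discovery rate, have separate proofs and
are not treated here.

\section*{Appendix: Proofs}

\subsection*{A.1. Proof of (\ref{eq:count})}

Suppose that the first rejection of a true hypothesis occurs at step $j\le n$,
in pair $i$. Then $P_i\le\alpha_j<\lambda$, so $i\in A$. Each of the $j-1$
earlier steps has a critical value of at most $c_2=1-\lambda$ and rejects the
false member of some pair $k$. For such a pair, $1-P_k\le 1-\lambda$, that is,
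$k\notin A$. These $j-1$ pairs are distinct, so $j-1\le n-|A|$. Therefore
$P_i\le c_{n-j+1}\le c_{|A|}$, and $E$ occurs. ~\qed

\subsection*{A.2. Proof of (\ref{eq:product})}

The claim is trivial if $S$ is empty, so let $m=|S|\ge1$. The event $\{A=S\}$
imposes a separate condition on each $P_i$. By A.3, the $P_i$ therefore remain
independent given $A=S$, and by A.$2'$, each $P_i$ with $i\in S$ is at most
$c_m$ with conditional probability at most
$c_m/\lambda=(\alpha+\alpha^2/2)/(m+\alpha)<1$. Hence
\[
\Pt\{E^c\mid A=S\}
\ge\Big(1-\frac{c_m}{\lambda}\Big)^m
=\frac{\big(1-\alpha^2/(2m)\big)^m}{(1+\alpha/m)^m}
\ge\frac{1-\alpha^2/2}{e^{\alpha}}
\ge 1-\alpha.
\]
The second inequality uses Bernoulli's inequality in the numerator and
$1+x\le e^x$ in the denominator. The third holds because
$(1-\alpha)e^{\alpha}=1-\int_0^\alpha xe^x\,dx\le 1-\alpha^2/2$. ~\qed

\end{document}
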